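\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Mat}{Mat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\im}{im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mS}{\mathcal{S}}
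\newcommand{\mT}{\mathcal{T}}

\title[Deep Monarch Products]{Deep Monarch Products near the Dimension Bound: Exact Factorization, Transfer Matrices, and Complex Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Yoshizawa \cite{Yoshizawa} computed the gauge kernel of the Monarch parametrization $PLPR$ from the transfer matrix $a=(a_{ij})$ of the permutation $P$. For products $PW_1\cdots PW_k$ of $k$ block-diagonal factors, this computation bounds from below the depth needed to represent all matrices. In the classical case ($n=m^2$, blocks of size $m$, $a_{ij}\equiv1$) the bound is $m+1$. We prove that it is correct up to an additive constant: for every $m\ge2$, \emph{every} real or complex $n\times n$ matrix is exactly a product of $m+16$ such factors over the same field, and $m+7$ suffice when $m$ is a power of two. For arbitrary partitions with blocks of size at least two, we show that the bound is asymptotically sharp under an explicit routing and mixing hypothesis on $P$.

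We then study local minima in the classical case with invertible complex blocks. For $k\ge110m$ every fiber of the product map has the expected dimension and the map is open, so the factorization creates no new local minimum for any loss. Openness fails for $k<2m$. If singular blocks are allowed, some least-squares targets have spurious local minima at every depth $k\ge m+16$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Generic and exact factorization}
Ye and Lim \cite{YeLim} proved that a generic complex $n\times n$ matrix is a product of $\lfloor n/2\rfloor+1$ Toeplitz matrices, as a dimension count predicts, and that every complex matrix is a product of $2n+5$. The gap comes from the method. One writes an invertible matrix as a product of two generic ones, and doubles the length again to reach singular matrices; see \cite{JuKim} for the general statement. Over $\R$ there is a further difficulty, since a dominant polynomial map can miss an open set.

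We show that for Monarch matrices these losses can be replaced by a bounded number of extra factors.

\subsection{Monarch matrices}
Let $\F$ be $\R$ or $\CC$. Fix a partition $\lambda=(n_1,\dots,n_r)$ of $n$, the block-diagonal algebra $B=\bigoplus_i\Mat_{n_i}(\F)$, and a permutation matrix $P$. Put
\[
\Phi_k(W_1,\dots,W_k)=PW_1PW_2\cdots PW_k\quad(W_t\in B),\qquad \mM_k=\im\Phi_k .
\]
The case $k=2$ gives the Monarch matrices of Dao et al.\ \cite{DaoMonarch}, in the generality of \cite{Yoshizawa}. Longer products occur in the kaleidoscope and Monarch hierarchies \cite{DaoKaleidoscope,DaoMonarch} and as Group-and-Shuffle matrices \cite{Gorbunov,AlievRakhuba}. We write $k_*$ for the least $k$ with $\mM_k=\Mat_n(\F)$. Since $\mM_{k+1}\supseteq P\mM_k$, equality then holds for all larger $k$.

The closest earlier bound that we know is due to Chen and Yu \cite{ChenYu}. They write every unitary matrix of size $m^2$ as a product of at most $4m-5$ controlled unitaries, which are Monarch factors. When $m$ is a power of two, a recursive cosine--sine decomposition needs $2m-1$. With the singular value decomposition, these give about $8m$ and $4m$ factors for an arbitrary matrix.

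\subsection{The dimension bound}
The \emph{transfer matrix} has entries $a_{ij}$, the number of indices that $P$ sends from block $i$ to block $j$. By \cite{Yoshizawa}, the gauge freedom between two adjacent factors is the relative-position algebra $B\cap PBP^\top\cong\bigoplus_{i,j}\Mat_{a_{ij}}(\F)$. Put
\[
\gamma=\sum_{i,j}a_{ij}^2,\qquad \varrho=\sum_in_i^2-\gamma .
\]
Each new factor adds at most $\varrho$ dimensions, so $k_*\ge(n^2-\gamma)/\varrho$ (Proposition~\ref{prop:lower}).

By the \emph{classical case} we mean $n=m^2$ with $m\ge2$, $\lambda=(m,\dots,m)$ and $a_{ij}\equiv1$. These are the permutations selected by the Monarch--Schur theorem of \cite{Yoshizawa}, and they include that of \cite{DaoMonarch}. Here the bound reads $k_*\ge m+1$.

\subsection{Summary of results}\leavevmode

\emph{Exact factorization over $\R$ and $\CC$} (Sections~\ref{sec:dilation}--\ref{sec:general}):
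\begin{enumerate}[label=(\roman*)]
\item (Theorem~\ref{thm:main}) In the classical case, $m+1\le k_*\le m+16$. If $m$ is a power of two, $k_*\le m+7$.
\item (Theorem~\ref{thm:general}) If all $n_i\ge2$, then $k_*=(1+o(1))\,n^2/\varrho$ whenever $\tau\theta\log^2n\to0$. Here $\tau$ is a depth that suffices for all permutation matrices, and $\theta$ is a collision parameter computed from $a$.
\end{enumerate}

\emph{Fibers and local minima in the classical case} (Section~\ref{sec:fibers}):
\begin{enumerate}[resume,label=(\roman*)]
\item (Theorem~\ref{thm:open}, Corollary~\ref{cor:minima}) On invertible complex blocks, $\Phi_k$ is open for $k\ge110m$ and is not open for $k<2m$. In the first range, every local minimizer of a convex loss with invertible blocks is a global minimizer.
\item (Example~\ref{ex:singular}) Invertibility cannot be dropped from (iii), however large $k$ is.
\end{enumerate}

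For (i) and (ii) we rescale the target until its pivots decrease very rapidly. Its two triangular factors then decouple, and each is produced by one half of the product. What remains is a rank condition at a single point, which we reduce to a network flow problem. For (iii) we show that the partial products along a fiber must either gain dimension quickly or impose many conditions on the factors.

\section{Preliminaries: partitions and block algebras}

\begin{proposition}\label{prop:lower}
If $\mM_k=\Mat_n(\F)$, then $k\varrho+\gamma\ge n^2$.
\end{proposition}

\begin{proof}
For invertible $g\in B\cap PBP^\top$, replacing $(W_t,W_{t+1})$ by $(W_tg,\,P^\top g^{-1}PW_{t+1})$ preserves $\Phi_k$. These $k-1$ groups of dimension $\gamma$ act freely on tuples of invertible factors. Hence $D\Phi_k$ has rank at most $k\dim B-(k-1)\gamma=k\varrho+\gamma$ on a dense open set, and so everywhere. Apply Sard's theorem.
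\end{proof}

For a set partition $\pi$ of the $n$ indices, let $\pi(v)$ be the block containing $v$. Let $B(\pi)$ be the algebra spanned by the matrix units $E_{uv}$ with $\pi(u)=\pi(v)$. We write $\mD$ for the diagonal matrices and $\mS$ for the products of a permutation matrix and a diagonal matrix. A product of sets of matrices always means the set of products.

Two partitions of $m^2$ indices into $m$ blocks of size $m$ are \emph{orthogonal} if each block of one meets each block of the other exactly once. A \emph{Monarch chain} is a sequence $\pi_1,\dots,\pi_k$ in which consecutive partitions are orthogonal.

\begin{lemma}\label{lem:chain}
In the classical case, let $\pi_1,\dots,\pi_k$ be any Monarch chain, $k\ge2$. Then $\Phi_k$ agrees with the multiplication map on $B(\pi_1)\times\dots\times B(\pi_k)$, up to multiplying the factors and the product by fixed permutation matrices.
\end{lemma}

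\begin{proof}
We have $\Phi_k(W)=\prod_t(P^tW_tP^{-t})\cdot P^k$, and $P^tBP^{-t}=B(\pi_t')$ for a Monarch chain $(\pi'_t)$. Number the blocks of all the partitions. For $1\le t<k$, let $Q_t$ send the index in blocks $i,j$ of $\pi'_t,\pi'_{t+1}$ to the index in blocks $i,j$ of $\pi_t,\pi_{t+1}$. Put $Q_0=Q_1$ and $Q_k=Q_{k-1}$. Both $Q_{t-1}$ and $Q_t$ carry block $i$ of $\pi_t'$ onto block $i$ of $\pi_t$. Thus $X_t\mapsto Q_{t-1}^{-1}X_tQ_t$ maps $B(\pi_t)$ onto $B(\pi'_t)$, and the product telescopes.
\end{proof}

We use three classical facts; see \cite{Benes} for the first and \cite{GVL} for the others.
\begin{enumerate}[label=(F\arabic*)]
\item Every permutation of a rectangular array is the composite of a permutation within rows, one within columns, and one within rows.
\item Every orthogonal or unitary $2m\times2m$ matrix has the form $\diag(U_1,U_2)\,\Sigma\,\diag(V_1,V_2)$ over the same field, where the four $m\times m$ blocks of $\Sigma$ are diagonal.
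\item After permuting rows and columns, every matrix has the form
\begin{equation}\label{eq:ldu}
A=\ell_0\diag(d_1,\dots,d_\rho,0,\dots,0)\,u_0,\qquad d_1,\dots,d_\rho\ne0,
\end{equation}
with $\ell_0$ lower unitriangular and $u_0$ upper unitriangular.
\end{enumerate}

\section{The dilation lemma}\label{sec:dilation}

Let $\mathfrak b$ and $\mathfrak b^-$ be the spaces of upper and lower triangular matrices. The next lemma turns two rank conditions, each of size $\binom n2$, into a global statement. The coordinates in its proof are modeled on the standard chart of the wonderful compactification of De Concini and Procesi \cite{DCP}, although no result from that theory is needed.

\begin{lemma}[Dilation]\label{lem:dilation}
Let $F$ and $F'$ be polynomial maps from $\F$-vector spaces to $\Mat_n(\F)$. Suppose that each takes the value $I$ at some point, and that the images $\mT,\mT'$ of the differentials at these points satisfy
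\[
\mT+\mathfrak b=\mT'+\mathfrak b^-=\Mat_n(\F).
\]
Then every matrix of the form \eqref{eq:ldu} lies in $\mD\,(\im F)\,\mD\,(\im F')\,\mD$.
\end{lemma}

\begin{proof}
Triangular factorization is analytic near $I$. The lower unitriangular factor of $F$ has as its differential the strictly lower part of $DF$, which is onto. A local section gives, for each lower unitriangular $\ell$ near $I$, an upper unitriangular matrix $\nu(\ell)$ with
\[
\ell\,\nu(\ell)\in(\im F)\,\mD,\qquad \nu(I)=I,
\]
depending analytically on $\ell$. In the same way we obtain a lower unitriangular $\nu'(u)$ with $\nu'(u)\,u\in\mD\,(\im F')$ and $\nu'(I)=I$, for upper unitriangular $u$ near $I$. For $z\in\F^n$ put $D(z)=\diag(z_1,\,z_1z_2,\,\dots,\,z_1\cdots z_n)$. Then
\[
\Psi(\ell,z,u):=\ell\,\nu(\ell)\,D(z)\,\nu'(u)\,u\ \in\ (\im F)\,\mD\,(\im F').
\]

For a unitriangular matrix $X$, let $X^z$ be obtained by multiplying the entries $(i,j)$ and $(j,i)$ by $z_{i+1}\cdots z_j$, for all $i<j$. Then $X^0=I$. For every $z$, including those with zero coordinates,
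\[
XD(z)=D(z)X^z\quad(X\text{ upper}),\qquad D(z)X=X^zD(z)\quad(X\text{ lower}).
\]
For $(\ell,z,u)$ near $(I,0,I)$, factor $\nu(\ell)^z\nu'(u)=\ell_1\,\delta\,u_1$ into lower unitriangular, diagonal and upper unitriangular parts. With $\delta_0=1$ we get
\[
\Psi(\ell,z,u)=\hat\ell\,D(\hat z)\,\hat u,\qquad
\hat\ell=\ell\,\ell_1^z,\quad \hat z_i=z_i\delta_i/\delta_{i-1},\quad \hat u=u_1u .
\]
The analytic map $(\ell,z,u)\mapsto(\hat\ell,\hat z,\hat u)$ is the identity on the slice $z=0$ and on the slice $\ell=u=I$. Its differential at $(I,0,I)$ is therefore the identity. By the inverse function theorem, $\hat\ell D(\hat z)\hat u$ is a value of $\Psi$ for all $(\hat\ell,\hat z,\hat u)$ near $(I,0,I)$.

Now let $A$ be as in \eqref{eq:ldu}, and let $\Delta=\diag(\epsilon,\epsilon^2,\dots,\epsilon^n)$ with $\epsilon>0$. Then
\[
\Delta A\Delta=(\Delta\ell_0\Delta^{-1})\,D(\hat z)\,(\Delta^{-1}u_0\Delta),
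\]
where $\hat z_i=\epsilon^2d_i/d_{i-1}$ for $i\le\rho$, with $d_0=1$, and $\hat z_i=0$ for $i>\rho$. This triple tends to $(I,0,I)$ as $\epsilon\to0$. So $\Delta A\Delta$ is a value of $\Psi$ for small $\epsilon$.
\end{proof}

\section{A routing criterion}\label{sec:routing}

Lemma~\ref{lem:dilation} asks for a large differential at a point where the product is $I$. A generic choice of factors will not do, because undoing its product would double the depth. We therefore mix generically only inside small clusters of indices, where the product is cheap to undo.

\subsection{The network of a cluster}
Let $\pi_1,\dots,\pi_T$ be arbitrary set partitions of the indices.

\begin{definition}
The \emph{network} of a set $I$ of indices has one vertex $(t,b)$ for each block $b$ of each $\pi_t$. Every $u\in I$ contributes a \emph{track}, consisting of an input wire into $(1,\pi_1(u))$ and wires $(t,\pi_t(u))\to(t+1,\pi_{t+1}(u))$ for $t<T$.

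Given $v\notin I$, call the vertices $(t,\pi_t(v))$ \emph{marked}. We say that $I$ is \emph{half-visible from $v$} if there are at least $|I|/2$ wire-disjoint directed paths, each starting with an input wire and ending at a marked vertex.
\end{definition}

Moving indices so that prescribed pairs meet is the subject of the acquaintance problem of \cite{BST}. Our requirement is weaker: different indices $v$ may use different systems of paths.

\subsection{The criterion}
Partition the indices into \emph{clusters} $I_1,\dots,I_N$, all of even size except possibly the last. Let $H$ be the block algebra of this partition, and let $K$ be the group of real orthogonal matrices in $H$. Put $\mN=B(\pi_1)\cdots B(\pi_T)$.

\begin{proposition}\label{prop:criterion}
If $I_\alpha$ is half-visible from $v$ for all $\alpha<N$ and all $v\notin I_\alpha$, then
\[
\Mat_n(\F)=\mS\,K\,\mN\,H\,\mN\,K\,\mS .
\]
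\end{proposition}

\begin{proof}
\emph{The order.} Split each $I_\alpha$, $\alpha<N$, into equal halves $I_\alpha^\pm$, and number the indices so that
\[
I_1^+<I_2^+<\dots<I_{N-1}^+<I_N<I_{N-1}^-<\dots<I_2^-<I_1^- .
\]
The permutation matrix $J$ reversing this order lies in $K$, and $J\mathfrak bJ=\mathfrak b^-$. For $\alpha<\beta$, the positions below the diagonal in $I_\alpha\times I_\beta$ form $I_\alpha^-\times I_\beta$. Those in $I_\beta\times I_\alpha$ form $I_\beta\times I_\alpha^+$.

\emph{The base point.} Consider tuples $(h,g_1,\dots,g_T)$ with
\[
h\in\prod_\alpha\SO(I_\alpha),\qquad g_t\in\prod_\alpha\prod_{b\in\pi_t}\SO(I_\alpha\cap b).
\]
They form a connected real-analytic manifold, which is a product over the clusters. Put
\[
G_t=hg_1\cdots g_{t-1},\qquad \mT=\sum_{t=1}^TG_tB(\pi_t)G_t^\top .
\]
The space $\mT$ is closed under transposition. It is the direct sum of its parts $\mT_{\alpha\beta}$ supported on $I_\alpha\times I_\beta$, since the cluster projections lie in each $B(\pi_t)$ and commute with each $G_t$.

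We claim that, for a suitable tuple, restriction to the rows $I_\alpha^\pm$ maps $\mT_{\alpha\beta}$ onto $\F^{I_\alpha^\pm\times I_\beta}$ for all $\alpha<\beta$ and both signs. Each such condition is the nonvanishing of one of finitely many real-analytic minors. It therefore holds on a dense open set once it holds at one tuple, and we may fix $\alpha$, $\beta$ and the sign.

Take $h$ and all $g_t$ to be the identity on $I_\beta$. Then $\mT_{\alpha\beta}$ consists of the matrices whose $v$th column, for each $v\in I_\beta$, lies in
\[
V_v=\sum_tG_t\,\F^{I_\alpha\cap\pi_t(v)} .
\]
We need each $V_v$ to project onto $\F^{I_\alpha^\pm}$. These are again analytic rank conditions, now on the $I_\alpha$-components of the tuple, so we may also fix $v$.

Take $|I_\alpha|/2$ paths given by half-visibility. At each vertex they define a partial injection from incoming to outgoing tracks. Extend these to permutations. We obtain block-preserving permutations $g_t$ of $I_\alpha$ such that the path starting on track $u$ enters layer $t$ on track $(g_1\cdots g_{t-1})^{-1}(u)$, as long as it lasts. Let $h$ send the starting tracks onto $I_\alpha^\pm$, and adjust signs to make all determinants positive. Since every path ends at a marked vertex, $V_v\supseteq\F^{I_\alpha^\pm}$. This proves the claim.

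By the claim, its transpose, and the description of the positions below the diagonal,
\[
\mT+H+\mathfrak b=\Mat_n(\F).
\]

\emph{The two halves.} For $X_t\in B(\pi_t)$ and $Y\in H$, set
\[
F(X,Y)=hX_1\cdots X_TG_{T+1}^\top Y,\qquad
F'(X,Y)=JYhX_1\cdots X_TG_{T+1}^\top J .
\]
Both equal $I$ at $X_t=g_t$, $Y=I$. Their differentials there have images $\mT+H$ and $J(\mT+H)J$. Lemma~\ref{lem:dilation} places every matrix \eqref{eq:ldu} in $\mD K\mN H\mN K\mD$, and (F3) finishes the proof.
\end{proof}

\section{The exact factorization theorem}\label{sec:main}

\subsection{A flow on a cylinder}
Index the $m^2$ coordinates by pairs $(x,\sigma)\in(\Z/m)^2$, and call $\sigma$ the \emph{slope}. Let $\pi_\infty$ be the partition by $\sigma$, and for an integer $t$ let $\pi_t$ be the partition by $x+t\sigma$. Each $\pi_t$ is orthogonal to $\pi_\infty$ and to $\pi_{t+1}$.

When $m$ is composite, two indices can share a block in many of these partitions. The following lemma shows that exchanging tracks between two adjacent slopes compensates for this.

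\begin{lemma}\label{lem:cylinder}
Let $T=\lceil m/2\rceil$, and let $I$ consist of the $2m$ indices with slope $\sigma_0$ or $\sigma_0+1$. For the partitions $\pi_1,\dots,\pi_T$, the set $I$ is half-visible from every $v\notin I$.
\end{lemma}

\begin{proof}
After subtracting $t\sigma_0$ from the block labels of $\pi_t$, we may assume $\sigma_0=0$. The network has vertices $(t,y)$ with $1\le t\le T$ and $y\in\Z/m$, and wires from $(t,y)$ to $(t+1,y)$ and $(t+1,y+1)$. It is covered by the strip $1\le i+j\le T$ of the square grid $\Z^2$, through $(i,j)\mapsto(i+j,\,j\bmod m)$. The deck group is generated by $(-m,m)$, and tracks lift to horizontal and vertical lines.

Write $v=(x,\sigma)$ with $\sigma\ne0,1$. The marked vertices lift into a coset of the lattice
\[
\Lambda=\{(i,j):\sigma i+(\sigma-1)j\equiv0\pmod m\}.
\]
This lattice has index $m$ and contains neither $(1,0)$ nor $(0,1)$.

We claim that a vertex set $\Omega$ containing $c$ marked vertices is entered by at least $2c$ wires, input wires included. Both sides add over connected components, so assume that $\Omega$ is connected and $1\le c\le T$. Let $\widetilde\Omega$ be a component of its preimage.

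If $\widetilde\Omega$ is invariant under a nonzero deck translation, it meets every horizontal and every vertical line. All $2m$ tracks then enter $\Omega$, which suffices.

Otherwise $\widetilde\Omega$ maps isomorphically onto $\Omega$. Each horizontal or vertical line meeting $\widetilde\Omega$ gives a distinct entering wire, at its first point in $\widetilde\Omega$. Let $p,q$ be the side lengths of the smallest axis-parallel rectangle containing the $c$ marked points of $\widetilde\Omega$. By connectedness there are at least $p+q+2$ such lines. It remains to show that $p+q\ge2c-2$.

If the marked points are collinear, this holds because consecutive ones are at $\ell^1$-distance at least $2$. If not, then $c\ge3$, and their convex hull has a triangulation with at least $c-2$ triangles whose vertices are marked. Each triangle has area at least $m/2$. As $m\ge2c-1$,
\[
pq\ge(c-2)m/2>(c-2)(c-1).
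\]
Nonnegative integers with $p+q\le2c-3$ satisfy $pq\le(c-2)(c-1)$. The claim follows.

Give each wire capacity $1$, attach the input wires to a source, and join each marked vertex to a sink with capacity $2$. A cut whose sink side is $\Omega$ has capacity at least $2c+2(T-c)=2T$. The integral max-flow min-cut theorem yields $2T\ge m$ wire-disjoint paths.
\end{proof}

\subsection{The classical case}

\begin{theorem}[Exact factorization]\label{thm:main}
In the classical case, over $\R$ and over $\CC$,
\[
m+1\ \le\ k_*\ \le\ 2\lceil m/2\rceil+15\ \le\ m+16 .
\]
If $m$ is a power of two, then $k_*\le m+7$.
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prop:lower}, with $\gamma=m^2$ and $\varrho=m^3-m^2$.

Take as clusters the slope pairs $\{0,1\},\{2,3\},\dots$, with a last cluster of one slope if $m$ is odd. By Lemma~\ref{lem:cylinder}, Proposition~\ref{prop:criterion} applies to $\mN=B(\pi_1)\cdots B(\pi_T)$ with $T=\lceil m/2\rceil$.

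Put $R=B(\pi_\infty)$ and $C=B(\pi_0)$. Then $\mS\subseteq RCR$ by (F1), and $K\subseteq RCR$ by (F2) applied in each cluster. The singular value decomposition in each cluster, followed by (F2), gives $H\subseteq RCRCR$. Since $RR=R$,
\[
\Mat_n(\F)=(RCRCR)\,\mN\,(RCRCR)\,\mN\,(RCRCR).
\]
The $2T+15$ partitions on the right form a Monarch chain, so Lemma~\ref{lem:chain} gives the upper bound.

If $m$ is a power of two, replace $\Z/m$ by the field with $m$ elements. Form $\mN$ from any $m/2$ distinct field elements $t$, and let each cluster be a single slope. An index $(x,\sigma)$ shares its $\pi_t$-block with $(x+t(\sigma-\sigma'),\sigma')$. For $\sigma'\ne\sigma$ these $m/2$ indices are distinct, and their own tracks show half-visibility. Now $K\subseteq H=R$, so $\Mat_n(\F)=(RCR)\,\mN\,R\,\mN\,(RCR)$. This is a Monarch chain of length $m+7$.
\end{proof}

\begin{remark}
The vanishing-regularization analysis of \cite{Yoshizawa} distinguishes targets whose best approximation is attained from possible border targets. For $k\ge m+16$ no border target exists. Comparison with an exact factorization, as in \cite{Yoshizawa}, shows that the minimizers of $\|A-\Phi_k(W)\|_F^2+\mu\sum_t\|W_t\|_F^4$ stay bounded as $\mu\to0^+$. All their limit points factor $A$ exactly.
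\end{remark}

\section{General transfer matrices}\label{sec:general}

For arbitrary $(\lambda,P)$, let $p$ be the stochastic matrix with entries $p_{ij}=a_{ij}/n_i$. Call blocks $i\ne i'$ \emph{siblings} if $a_{hi}a_{hi'}>0$ for some $h$. Define
\[
\theta=\max\Big\{\max_i\frac{n_i}n,\ \ \sup_{t\ge1}\ \max_{i,i'\text{ siblings}}\ \sum_j(p^t)_{ij}(p^t)_{i'j}\Big\}.
\]
Thus $\theta$ is small if no block is large and two walks that have just separated are unlikely to collide at any given later time.

\begin{theorem}\label{thm:general}
There are absolute constants $c_0,C_0>0$ with the following property. Suppose that all $n_i\ge2$, that $\mM_\tau$ contains every permutation matrix, and that $\varepsilon:=(\tau\theta\log^2n)^{1/5}\le c_0$. Then, over $\R$ and over $\CC$,
\[
(1-\theta)\,\frac{n^2}{\varrho}\ \le\ k_*\ \le\ (1+C_0\varepsilon)\,\frac{n^2}{\varrho}.
\]
\end{theorem}

\begin{proof}
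The lower bound follows from Proposition~\ref{prop:lower} and $\gamma\le\sum_in_i^2\le\theta n^2$. For the upper bound put
\[
s=2\lceil\varepsilon^{-2}\log n\rceil,\qquad l=\lceil s\tau/\varepsilon\rceil .
\]
Then $sl\theta\le32$, and hence $l\theta=O(\varepsilon^2)$. Use clusters of size $s$, with a possibly smaller last one.

\emph{The cost of $H$.} By the singular value decomposition and parallel Givens elimination \cite{SamehKuck}, each element of $H$ is a product of $O(s)$ matrices that are, after reordering, block diagonal with blocks of size at most $2$. The blocks of $B$ contain at least $n/3$ disjoint pairs. So each of these matrices is a product of two permutation conjugates of elements of $B$. Consequently $H\subseteq\mM_{k'}$ for some $k'=O(s\tau)$.

\emph{One round.} Choose independent uniform permutation matrices $w_1,\dots,w_l\in B$, and follow the basis vectors through $\Phi_l(w)$ from right to left. Say that two of them \emph{meet} if they lie in the same block at some layer. At each of the $l-1$ transitions, exactly $\varrho$ ordered pairs pass from a common block to different blocks. These blocks are siblings. Until the pair meets again, its members follow independent copies of the chain $p$, so a further meeting has probability at most $l\theta$.

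Separations that are followed by no further meeting belong to distinct ordered pairs. We can therefore fix $w$ such that the fraction $\delta$ of pairs that meet satisfies
\[
\delta\ \ge\ \frac{(l-1)\varrho\,(1-l\theta)}{n^2}\ =\ (1-O(\varepsilon))\,\frac{l\varrho}{n^2}.
\]
Each vector meets at most $l\theta(n-1)$ others, so also $\delta\le l\theta$. Label the vectors by their final positions, and let $\pi_1,\dots,\pi_l$ record their blocks at the successive layers. Conjugating each layer by the permutations to its left gives $B(\pi_1)\cdots B(\pi_l)=\mM_l\,\Phi_l(w)^{-1}$.

\emph{Many rounds.} Let $\kappa=\lceil(1+20\varepsilon)/(2\delta)\rceil$, so that $\kappa\delta\le1$ if $c_0$ is small. Concatenate $\kappa$ rounds. Each consists of the cluster partition, followed by $\pi_1,\dots,\pi_l$ relabeled by an independent uniform permutation.

Fix a cluster $I$ of size $s$ and an index $v\notin I$. Let $X_j$ count the members of $I$ that meet $v$ in round $j$. These variables are independent and nonnegative, with
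\[
\mathbb EX_j=s\delta,\qquad \mathbb EX_j^2\le s\delta(1+sl\theta)\le33s\delta .
\]
For independent nonnegative variables, $\Pr(\sum X_j\le\sum\mathbb EX_j-x)\le\exp(-x^2/(2\sum\mathbb EX_j^2))$ \cite{Maurer}. Taking $x=10\varepsilon s$ gives
\[
\Pr\Big(\sum_jX_j<s/2\Big)\le\exp(-100\varepsilon^2s/66)\le n^{-3}.
\]
Some choice of relabelings thus gives $\sum_jX_j\ge s/2$ for all $I$ and $v$.

At the start of each round, all tracks of $I$ pass through one vertex. There we can put unfinished paths on the $X_j$ tracks that will meet $v$. Hence $I$ is half-visible from $v$, and Proposition~\ref{prop:criterion} yields
\[
k_*\le(2\kappa+3)\big(l+O(s\tau)\big)\le(1+O(\varepsilon))\,\frac l\delta\le(1+O(\varepsilon))\,\frac{n^2}{\varrho}.\qedhere
\]
\end{proof}

\begin{example}[Shuffles with a large gauge algebra]
Let $n=qb^d$ with $b,d\ge2$. Index the coordinates by $d$ digits in base $b$ and one further coordinate with $q$ values. Let a block fix the first $d-1$ digits, and let $P$ rotate the $d$ digits. Then $a_{ij}\in\{0,q\}$ and $\varrho=nq(b-1)$.

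Walks from sibling blocks cannot collide before step $d-1$, and from then on they are uniform. So $\theta=b^{1-d}$. Iterating (F1) writes any permutation as a product of $2d-1$ permutations, each changing only one digit and the further coordinate. Each of these lies in $\mM_d$, so we may take $\tau\le2d^2$. Therefore
\[
k_*=(1+o(1))\,\frac{b^d}{b-1}\qquad\text{whenever}\qquad \frac{b^{d-1}}{d^2\log^2n}\to\infty .
\]
For $b=2$ this is twice the depth suggested by counting nonzero entries. The factor $2$ is the contribution of the gauge algebra.
\end{example}

\section{Fibers and local minima}\label{sec:fibers}

Dense deep linear networks without bottlenecks have no spurious local minima for differentiable convex losses \cite{LaurentBrecht}. Prescribed supports can create spurious minima and valleys \cite{LeRG}. An open parametrization creates no new local minimum for any loss; see \cite{LKB} for a systematic account.

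For complex algebraic groups $G$, Glazer and Hendel \cite{GlazerHendel} show that a product of about $\dim G$ dominant maps is flat, hence open. For Monarch products this would require depth of order $m^5$. We show that the correct order is $m$.

\begin{theorem}\label{thm:open}
Consider the classical case over $\CC$, and restrict $\Phi_k$ to tuples of invertible factors. If $k\ge110m$, then the fiber over every $A\in\GL_n(\CC)$ is nonempty of pure dimension $km^3-m^4$, and $\Phi_k$ is an open map to $\GL_n(\CC)$. If $2\le k<2m$, then $\Phi_k$ is not open.
\end{theorem}

The proof occupies the next three subsections, in which $\F=\CC$.

\subsection{Commutators and absent positions}
Choose real weights $w_u$ such that the differences $w_u-w_v$, $u\ne v$, are pairwise distinct, and give $E_{uv}$ the weight $w_u-w_v$. The \emph{leading part} of a nonzero matrix is its nonzero component of highest weight. For a subspace $V\supseteq\mD$, call an off-diagonal position $(u,v)$ \emph{absent} from $V$ if $E_{uv}$ is not the leading part of an element of $V$.

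Passing to the associated graded space shows that $V$ has $\codim V$ absent positions. If $V\subseteq B(\pi)$, exactly $\dim B(\pi)-\dim V$ of them lie within blocks of $\pi$. For a set $E$ of positions put
\[
|E|_\pi=\sum_{b,b'\in\pi}|E\cap(b\times b')|^{1/2}.
\]

\begin{lemma}\label{lem:absent}
Let $\pi,\pi'$ be orthogonal. Let $\mathfrak a\subseteq B(\pi)$ and $\mathfrak a'\subseteq B(\pi')$ be subspaces containing $\mD$, of codimensions $\alpha$ and $\beta$ in these algebras. Suppose that $V\supseteq B(\pi)+B(\pi')+[\mathfrak a,\mathfrak a']$. Then deleting at most $2m\alpha$ of the absent positions of $V$ leaves a set $E$ with $|E|_\pi\le\beta$.
\end{lemma}

\begin{proof}
Call the blocks of $\pi$ rows and those of $\pi'$ columns. If $(u,v)$ is absent from $V$, then $u$ and $v$ share neither a row nor a column. Let $x$ lie in the row of $u$ and the column of $v$. Let $y$ lie in the column of $u$ and the row of $v$. Delete $(u,v)$ if $(u,x)$ or $(y,v)$ is absent from $\mathfrak a$. This deletes at most $2m\alpha$ positions.

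The commutator of matrices with leading parts $E_{ux}$ and $E_{xv}$ has leading part $E_{uv}$, and likewise with $y$ in place of $x$. So for each remaining $(u,v)$, both $(x,v)$ and $(u,y)$ are absent from $\mathfrak a'$. These two positions lie within columns, belong to the same pair of rows as $(u,v)$, and together determine $(u,v)$. If a pair of rows contains $j$ such absent positions of $\mathfrak a'$, it thus contains at most $j^2$ elements of $E$. The numbers $j$ sum to $\beta$.
\end{proof}

\subsection{Partial products along a fiber}
By Lemma~\ref{lem:chain} we may study multiplication on $L_1\times\dots\times L_k$. Here $L_t$ is the group of invertible elements of $\mathfrak l_t=B(\pi_t)$, and $(\pi_t)$ is a Monarch chain.

Let $\Gamma$ be an irreducible component of a fiber. Let $Z_t\subseteq\GL_n(\CC)$ be the Zariski closure of its image under $z_t=g_1\cdots g_t$, so that $Z_0$ and $Z_k$ are points. For $1\le t\le k$ put
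\[
Y_t=\overline{Z_{t-1}L_t}=\overline{Z_tL_t},\qquad
\alpha_t=\dim Y_t-\dim Z_t,\qquad \beta_t=\dim Y_t-\dim Z_{t-1}.
\]

Fix a general point $(g_t)$ of $\Gamma$, and let $V_t=z_t^{-1}T_{z_t}Z_t$. Apply generic smoothness to the maps from $Z_{t-1}$ and $Z_t$ to $Y_t/L_t$. The translated tangent spaces of $Y_t$ at $z_{t-1}$ and $z_t$ are then $V_{t-1}+\mathfrak l_t$ and $V_t+\mathfrak l_t$. Hence $V_t\cap\mathfrak l_t$ and $V_{t-1}\cap\mathfrak l_t$ have codimensions $\alpha_t$ and $\beta_t$ in $\mathfrak l_t$. Since $Y_t$ is invariant under $L_t$,
\begin{equation}\label{eq:transport}
V_t+\mathfrak l_t=g_t^{-1}(V_{t-1}+\mathfrak l_t)\,g_t .
\end{equation}

If a tangent vector to $\Gamma$ has $\dot g_1=\dots=\dot g_{t-1}=0$, then $g_t^{-1}\dot g_t\in V_t\cap\mathfrak l_t$. Filtering the tangent space by these conditions gives
\begin{equation}\label{eq:fiberdim}
\dim\Gamma\le km^3-S,\qquad S:=\sum_t\alpha_t=\sum_t\beta_t .
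\end{equation}

For $1\le t<k$, the connected diagonal gauge group at the $t$th junction preserves $\Gamma$, so $V_t\supseteq\mD$. Moreover,
\begin{equation}\label{eq:bracket}
[V_t\cap\mathfrak l_t,\ V_t\cap\mathfrak l_{t+1}]\subseteq V_t+\mathfrak l_t+\mathfrak l_{t+1}.
\end{equation}
Indeed, both intersections have constant dimension near a general point of $Z_t$. Their elements extend to tangent vector fields $z\mapsto zX(z)$ and $z\mapsto zX'(z)$ on $Z_t$, with $X(z)\in\mathfrak l_t$ and $X'(z)\in\mathfrak l_{t+1}$. The Lie bracket of these fields is tangent to $Z_t$. It equals $z([X,X']+\partial_{zX}X'-\partial_{zX'}X)$, and the last two terms lie in $\mathfrak l_{t+1}$ and $\mathfrak l_t$.

\begin{lemma}[Growth inequality]\label{lem:growth}
For $2\le t\le k-1$, put $\bar\alpha_t=\alpha_{t-1}+\alpha_t$ and $\bar\beta_t=\beta_t+\beta_{t+1}$. Then
\[
\codim Y_t\le3m\bar\alpha_t+4\bar\beta_t^{4/3},\qquad
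\codim Y_t\le3m\bar\beta_t+4\bar\alpha_t^{4/3}.
\]
\end{lemma}

\begin{proof}
Let $U=V_{t-1}+\mathfrak l_t$ and $U'=V_t+\mathfrak l_t$. Start with weights that are constant on the blocks of $\pi_t$, with distinct differences between blocks, and take $(w_u)$ to be a small generic perturbation of them. Conjugation by $g_t$ preserves the filtration defined by the unperturbed weights. By \eqref{eq:transport}, the spaces $U$ and $U'$ therefore have equally many absent positions in each pair of $\pi_t$-blocks.

By \eqref{eq:bracket}, Lemma~\ref{lem:absent} applies to $(\pi_{t-1},\pi_t)$ and the space $U+\mathfrak l_{t-1}$. The dimension of this space exceeds that of $U$ by at most $\alpha_{t-1}$. So deleting at most $(2m+1)\alpha_{t-1}$ absent positions of $U$ leaves a set with $|\cdot|_{\pi_{t-1}}\le\beta_t$.

Similarly, apply the lemma to $(\pi_t,\pi_{t+1})$ and $U'+\mathfrak l_{t+1}$. Deleting at most $\beta_{t+1}+2m\alpha_t$ absent positions of $U'$ leaves a set with $|\cdot|_{\pi_t}\le\beta_{t+1}$. By the first paragraph, the same number of deletions achieves this for $U$.

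Making both sets of deletions, we obtain a set $E$ with
\[
|E|\ge\codim Y_t-3m\bar\alpha_t-\bar\beta_t,\qquad
|E|_{\pi_{t-1}}\le\bar\beta_t,\qquad |E|_{\pi_t}\le\bar\beta_t .
\]
Call a pair of blocks \emph{heavy} if it contains more than $\bar\beta_t^{2/3}$ elements of $E$. For each of the two partitions, there are at most $\bar\beta_t^{2/3}$ heavy pairs, and the other pairs contain at most $\bar\beta_t^{4/3}$ elements of $E$ in total. By orthogonality, a position is determined by its pair of $\pi_{t-1}$-blocks and its pair of $\pi_t$-blocks. Hence $|E|\le3\bar\beta_t^{4/3}$. As $\bar\beta_t$ is an integer, $\bar\beta_t\le\bar\beta_t^{4/3}$, and the first inequality follows.

The second is proved in the same way, reading the three partitions in reverse order and exchanging $U$ and $U'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:open}}
Let $k\ge110m$, and suppose that $S<n^2$. Put $x_t=\sum_{i>t}\beta_i$ and $y_t=\sum_{i<t}\alpha_i$. The first sequence is nonincreasing and the second is nondecreasing. Since $\dim Y_t=S-x_t-y_t$, we have $\codim Y_t>x_t+y_t$.

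Consider the indices $2\le t\le k-1$ with $x_t\ge y_t$. By Lemma~\ref{lem:growth}, each satisfies
\[
\text{(a)}\quad x_t<6m\bar\alpha_t\qquad\text{or}\qquad\text{(b)}\quad x_t<8\bar\beta_t^{4/3}.
\]
Let $t_0$ be the last of these indices satisfying (a), if there is one. Every earlier one satisfying (a) has $\bar\alpha_t>x_{t_0}/(6m)\ge y_{t_0}/(6m)$. But $\sum_{2\le t<t_0}\bar\alpha_t\le2y_{t_0}$. So (a) occurs at most $12m$ times.

In case (b), we have $\bar\beta_t\ge1$ and $x_{t-1}=x_{t+1}+\bar\beta_t\le9\bar\beta_t^{4/3}$. Thus
\[
x_{t-1}^{1/4}-x_{t+1}^{1/4}\ \ge\ \frac{\bar\beta_t}{4x_{t-1}^{3/4}}\ >\ \frac1{21}.
\]
The left sides sum over all $t$ to at most $2S^{1/4}\le2m$. So (b) occurs at most $42m$ times.

The second inequality of Lemma~\ref{lem:growth} gives the same bounds for the indices with $y_t\ge x_t$. Hence $k-2\le108m$, a contradiction. Therefore $S\ge n^2$, and \eqref{eq:fiberdim} gives $\dim\Gamma\le km^3-m^4$. The reverse inequality holds because a fiber is cut out by $m^4$ equations. The fibers are nonempty by Theorem~\ref{thm:main}.

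By Remmert's theorem \cite{Fischer}, a holomorphic map between connected complex manifolds is open if and only if each nonempty fiber has pure dimension equal to the difference of their dimensions. This proves openness.

Finally let $2\le k<2m$, and use a chain alternating between two orthogonal partitions. Take the even-numbered factors diagonal, choose the odd-numbered factors after the first freely, and solve for $g_1$ so that the product is $I$. This family has dimension $(\lceil k/2\rceil-1)m^3+\lfloor k/2\rfloor m^2$. It exceeds $km^3-m^4$ by $m^2(m-1)(m-\lfloor k/2\rfloor)>0$, so the map is not open. \qed

\subsection{Consequences for approximation}

\begin{corollary}\label{cor:minima}
In the classical case over $\CC$, let $k\ge110m$, and let $f:\Mat_n(\CC)\to\R$ be any function. If $W$ has invertible blocks and is a local minimizer of $f\circ\Phi_k$, then $\Phi_k(W)$ is a local minimizer of $f$. If $f$ is convex, it is a global minimizer. In particular, every local minimizer of $\|A-\Phi_k(W)\|_F^2$ with invertible blocks is an exact factorization of $A$.
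\end{corollary}

\begin{proof}
By Theorem~\ref{thm:open}, $\Phi_k$ maps each neighborhood of $W$ onto a neighborhood of $\Phi_k(W)$.
\end{proof}

\begin{example}[Singular blocks]\label{ex:singular}
Work over $\R$ or $\CC$, with a chain of length $k\ge2$ alternating between rows and columns. Choose indices $u,v$ sharing neither a row nor a column. Let $g_1=I-E_{uu}$ and $g_k=I-E_{vv}$, and let the other factors be $I$. The product $M$ has zero $u$th row and zero $v$th column.

For nearby factors write the product as $M'=g_1'Qg_k'$, and put $x=g_k'e_v$ and $y^\top=e_u^\top g_1'$. The vector $x$ is supported in the block of $v$, on which $g_1$ is the identity. So $\|M'e_v\|\ge\|x\|/2$, and similarly $\|e_u^\top M'\|\ge\|y\|/2$. It follows that
\[
|M'_{uv}|=|y^\top Qx|\le2\|x\|\|y\|\le8\|M'-M\|_F^2 .
\]
For the target $A=M+\frac1{16}E_{uv}$, we get
\[
\|A-M'\|_F^2=\|A-M\|_F^2-\tfrac18\operatorname{Re}M'_{uv}+\|M'-M\|_F^2\ \ge\ \|A-M\|_F^2 .
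\]
This local minimum has positive value. For every $k\ge m+16$ it is not global, by Theorem~\ref{thm:main}.
\end{example}

\section{Open questions}

In the classical case, the gauge count of \cite{Yoshizawa} determines the depth for exact factorization up to an additive constant, and the depth for complex openness up to a constant factor. We do not know the answers to the following questions.
\begin{enumerate}[label=(\arabic*)]
\item What is the exact value of $k_*$, and does it differ between $\R$ and $\CC$?
\item The dilation lemma produces badly scaled factors. Does a well-conditioned matrix have a factorization of depth $m+O(1)$ with well-conditioned partial products?
\item Is $\Phi_k$ open on invertible complex blocks for $k\ge2m+O(1)$?
\item Does Corollary~\ref{cor:minima} hold for real blocks at depth $O(m)$? Our proof does not extend, since fiber dimensions do not control openness over $\R$.
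\end{enumerate}

\end{document}
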